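# Low-Noise Linear Regression from 1-bit Quantized Data: A Transition at Three Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error of least squares vanishes with the noise level $\sigma$, while that of existing estimators based on 1-bit quantized predictors and responses does not. We ask whether this is a defect of the quantizers in use, or of every quantizer fixed before the data arrive. The answer depends on the number $d$ of predictors. We construct a non-adaptive protocol with one bit per entry whose mean squared error is of order $\sigma^2/n$ for $d=1$, $\sigma/n+1/n^2$ for $d=2$, and $1/n$ for $d\ge3$. The distribution of the predictors need not be known. If bits are flipped with any fixed positive probability, these rates are minimax optimal, even among protocols that encode each sample jointly. They are also the minimax rates under non-interactive local differential privacy. Without flips, they remain optimal for $d=1$ and $d\geq5$, but joint protocols built from totally real number fields attain nearly $\sigma^{5/4}/n$ for $d=2$ and nearly $\sigma^{1/2}/n$ for $d=3$.

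## 1 Introduction

A device with little power or bandwidth may have to reduce each measurement to a single bit. Often it receives no feedback, so its quantizer must be chosen in advance. When the measurements obey an accurate linear relationship, as in calibration problems, full-precision data determine the coefficients very precisely. It is natural to ask how much of that precision can survive quantization.

Hill and Slawski [11], building on Dirksen, Maly and Rauhut [9], study regression from dithered 1-bit versions of the predictors, their squares, and the responses. Their comparison with ordinary least squares (OLS) points to a loss of efficiency at least proportional to the signal-to-noise ratio $\mathrm{SNR}=\|\beta_*\|^2/\sigma^2$ [11, Eq. (8)]. For one predictor, their lower bound attributes the leading term of the variance to the protocol rather than the estimator. This leaves a question about protocols: *must every non-adaptive 1-bit protocol lose a factor of order SNR?*

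**Contributions.** We show that the answer is no for one or two predictors, and identify when it becomes yes.

1. We give an entrywise 1-bit protocol whose loss relative to OLS is $O(1)$ for $d=1$, $O(\sqrt{\mathrm{SNR}})$ for $d=2$, and $O(\mathrm{SNR})$ for $d\ge3$ (Theorem 1). Its quantizers are periodic in the logarithm of their input.
2. We prove matching lower bounds, without logarithmic gaps and for every fixed $d$, when bits are subject to random flips (Theorem 2). Flips model a noisy link or randomized response, a direction raised in the conclusion of [11]. Without flips, we show that the loss is unbounded for all $d\geq2$ and of order SNR for $d\ge5$.
3. We show that flips cannot be dropped from the matching bounds. With perfectly reliable bits, joint encoding improves the rates for $d=2,3$ by a power of $\sigma$ (Theorem 3).

*Related Work.* Regression with dithered predictors is also studied in [6, 7]. The error bounds in [6, 7, 11] are governed by the range or resolution of the quantizer. At a fixed number of bits, they do not tend to zero with $\sigma$.

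For estimating a scalar mean, non-adaptive 1-bit protocols can match adaptive ones; see Cai and Wei [5] for Gaussian data and Lau and Scarlett [12] for moment classes. Our result for $d=1$ is a multiplicative analogue, and Theorem 2 shows that the analogy ends there. Periodic quantizers go back to Boufounos [4]. Their use with a random phase to estimate a characteristic function appears in Schellekens and Jacques [16].

Local privacy is treated in [1, 3, 10], and non-interactive private regression in [17]. Auddy, Cai and Chakraborty [2] separate interactive from non-interactive private regression by a factor depending on the dimension, with the noise level bounded away from zero. Here the dimension is fixed and the noise is small.

Our lower bounds use the classical smoothing property of the Radon transform [14] and an inequality of Lions and Villani [13]. Theorem 3 uses Pohoata's construction [15] for the minimal distance problem of Cohen, Pohoata and Zakharov [8]. The needed forms of these three tools are proved in Appendix D.

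**Notation.**

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $n,\ d$ | sample size, number of predictors | $\eta$ | flip probability |
| $\lVert\cdot\rVert$ | Euclidean norm | $\mathbb B(r)$ | ball of radius $r$ around $0$ |
| $\mathrm i$ | imaginary unit | $e_j$ | $j$-th coordinate vector |
| $a_+$ | $\max\{a,0\}$ | $a\wedge b$ | $\min\{a,b\}$ |

Positive constants $c,C$, and those hidden in $\lesssim,\gtrsim,\asymp$, may depend on $d$ and on the fixed parameters $K,B,\eta,\alpha,\gamma$ introduced below. They do not depend on $n$ or $\sigma$. We put $\sigma^0=1$ also when $\sigma=0$.

## 2 Preliminaries

**Setup.** The pairs $(X_i,Y_i)$ are i.i.d. with
$$
Y_i=X_i^\top\beta_*+\sigma\epsilon_i,\qquad 1\le i\le n,
$$
where $\epsilon_i\sim N(0,1)$ is independent of $X_i\in\mathbb R^d$. The noise level $\sigma\in[0,1]$ is known, and
$$
\beta_*\in\mathcal A=\{\beta:1\le\|\beta\|\le2\},
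$$
so that $\mathrm{SNR}\asymp\sigma^{-2}$. The law of $X$ is an unknown member of the class $\mathcal D_K$ of laws with a density bounded by $K$ and $\mathbf E\|X\|^4\le K$. We take $K\ge d(d+2)$, so that $N(0,I_d)\in\mathcal D_K$.

The encoders and the decoder share a random seed that is independent of the data. We consider two classes of non-adaptive protocols.

- A *scalar protocol* encodes each of $X_{i1},\dots,X_{id},Y_i$ separately into one bit.
- A *joint protocol* encodes $(X_i,Y_i)$ into $B$ bits, where $B\ge d+1$ is fixed.

An encoding rule may be randomized and may depend on $i,n,\sigma$ and the seed. It may not depend on other samples or their messages. The quantization protocol of [11], without sketching, is a joint protocol with $B=2d+1$.

Each bit is then flipped independently with a known probability $\eta\in[0,1/2)$. For either class, the minimax risk is
$$
\inf_{\text{protocol},\ \widehat\beta}\ \ \sup_{\beta_*\in\mathcal A,\ P_X\in\mathcal D_K}\mathbf E\|\widehat\beta-\beta_*\|^2 .
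$$
We denote these risks by $\mathcal R_n^{\rm sc}$ and $\mathcal R_n^{\rm joint}$, and note that $\mathcal R_n^{\rm joint}\le\mathcal R_n^{\rm sc}$. The benchmark rate is
$$
r_d=r_d(n,\sigma)=\begin{cases}\sigma^2/n,&d=1,\\ \sigma/n+1/n^2,&d=2,\\ 1/n,&d\ge3.\end{cases}
$$

### 2.1 Quantization

At low noise, the ratio vector $U=X/Y$ lies near the hyperplane $\{u:\beta_*^\top u=1\}$. No scalar encoder can compute $U$, but its multiplicative Fourier modes factor over the entries. These modes are the characters
$$
\chi_{t,s}(u)=\prod_{j=1}^d\operatorname{sign}(u_j)^{s_j}|u_j|^{\mathrm it_j},\qquad t\in\mathbb R^d,\ s\in\{0,1\}^d,
$$
of the group $(\mathbb R\setminus\{0\})^d$. This suggests the *log-periodic quantizer*
$$
Q_{t,s,\xi}(z)=\operatorname{sign}(z)^s\,\operatorname{sign}\cos(t\log|z|+\xi).
$$

Let $m=\lfloor n/3\rfloor$. For $1\le i\le m$, define the resolution
$$
\tau_i=\begin{cases}\sigma,&d=1,\\ (\sigma+m/i^2)\wedge1,&d=2,\\ 1,&d\ge3.\end{cases}
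$$
The seed contains the following independent variables:

- frequencies $T_{ij}$, $1\le j\le d$, with $\tau_iT_{ij}$ standard Cauchy;
- exponents $S_{ij}$, $1\le j\le d$, uniform on $\{0,1\}$;
- phases $\xi_{ij}$, $0\le j\le d$, uniform on $[0,2\pi)$.

Put $T_{i0}=-\sum_{j\geq1}T_{ij}$ and $S_{i0}=\sum_{j\geq1}S_{ij}$. We quantize $X_{ij}$ with parameters $(T_{ij},S_{ij},\xi_{ij})$ and $Y_i$ with parameters $(T_{i0},S_{i0},\xi_{i0})$.

Let $Z_i$ be the product of the $d+1$ received signs, multiplied by $\exp(-\mathrm i\sum_{j=0}^d\xi_{ij})$. For uniform $\xi$ we have $\mathbf E[\operatorname{sign}\cos(a+\xi)e^{-\mathrm i\xi}]=(2/\pi)e^{\mathrm ia}$. Hence, with $T_i=(T_{ij})_{j=1}^d$ and $S_i=(S_{ij})_{j=1}^d$,
$$
\mathbf E[Z_i\mid X_i,Y_i,T_i,S_i]=a_\eta\,\chi_{T_i,S_i}(X_i/Y_i),\qquad a_\eta=\{2(1-2\eta)/\pi\}^{d+1}. \tag{1}
$$

Two further blocks of $m$ samples use the unbiased dithered quantizer of [11], with a large constant range $R$. One block encodes the $X_{ij}$ and $Y_i$, clipped to $[-R,R]$. The other encodes the $X_{ij}^2\wedge R^2$. The whole protocol is scalar.

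### 2.2 Approach

From the last two blocks, the decoder forms the moment estimates $\widehat\Sigma$ and $\widehat\Sigma_{Xy}$ of [11], after dividing each received sign by $1-2\eta$. The pilot estimate $\bar\beta$ is a point of $\mathcal A$ nearest to $\widehat\Sigma^{-1}\widehat\Sigma_{Xy}$, or $e_1$ if $\widehat\Sigma$ is singular. It is never sent to the encoders.

Fix $c_0\in(0,1/8]$ such that
$$
\mathbf P\{|v^\top X|\le4c_0(1+\|X\|)\}\le\frac1{2d+4} \tag{2}
$$
for all unit vectors $v$ and all laws in $\mathcal D_K$. This is possible because, for every $M>0$, the probability is at most $KM^{-4}+8c_0K(1+M)(2M)^{d-1}$.

Let $\omega:\mathbb R\to[0,1]$ be smooth and even, equal to $0$ on $[-3c_0,3c_0]$ and to $1$ outside $[-4c_0,4c_0]$. Let $\kappa(z)=\exp\{-1/(1-z^2/c_0^2)\}$ for $|z|<c_0$, and $\kappa(z)=0$ otherwise. Define
$$
\psi_{b,\tau}(u)=w\!\left(\frac u{\|u\|}\right)\kappa\!\left(\frac{1-b^\top u}{\tau\|u\|}\right),\qquad w(\theta)=\omega(\bar\beta^\top\theta)\prod_{j=1}^d\omega(\theta_j).
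$$
This function rewards ratio vectors within distance about $\tau$ of the hyperplane $b^\top u=1$. Its Fourier–Mellin transform is
$$
\mathcal F\psi(t,s)=\int\psi(u)\,\overline{\chi_{t,s}(u)}\,\frac{du}{\prod_j|u_j|}.
$$
Set
$$
g_i(b)=\frac1{\tau_i}\prod_{j=1}^d(1+\tau_i^2T_{ij}^2)\ \operatorname{Re}\{Z_i\,\mathcal F\psi_{b,\tau_i}(T_i,S_i)\}.
$$
By (1) and the inversion formula $\psi=(4\pi)^{-d}\sum_s\int\mathcal F\psi(t,s)\chi_{t,s}\,dt$,
$$
\mathbf E[g_i(b)\mid\bar\beta]=2^da_\eta\,\tau_i^{d-1}\,\mathbf E[\psi_{b,\tau_i}(U)\mid\bar\beta]. \tag{3}
$$
With $h_0=\sqrt{r_d}$, our estimator is
$$
\widehat\beta\in\operatorname*{argmax}_{b\in\mathcal G}\sum_{i=1}^mg_i(b),\qquad \mathcal G=\bar\beta+\{h_0\mathbb Z^d\cap\mathbb B(c_0)\}. \tag{4}
$$

## 3 Main results

We first bound the error of (4), then give lower bounds over all non-adaptive protocols, and finally examine the role of bit flips. Proofs are in the Appendix.

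### 3.1 Non-asymptotic analysis

**Theorem 1.** *Let $\eta\in[0,1/2)$ and $n\ge3$. If $d=1$, suppose also that $\sigma>0$ and $n\ge C\log(2/\sigma)$. Then, uniformly over $\beta_*\in\mathcal A$ and $P_X\in\mathcal D_K$,*
$$
\mathbf E\|\widehat\beta-\beta_*\|^{2q}\le C\,r_d^{\,q},\qquad q=1,2 .
$$
*In particular, $\mathcal R_n^{\rm sc}\le Cr_d$.*

For one predictor, two bits per sample thus achieve the OLS rate at every noise level. The condition on $n$ is needed up to a constant. Given the seed, there are only $2^{Bn}$ possible transcripts, which forces a risk of at least $c\,4^{-Bn}$.

For two predictors and no noise, the root mean squared error is $O(1/n)$. In all cases, the proof also applies when $\sigma$ is only an upper bound on the true noise level.

The exponents have a simple explanation. At resolution $\tau\geq\sigma$, one sample estimates $\mathbf E\psi_{b,\tau}(U)$ with variance of order $\tau^{1-d}$. This expectation changes by a constant when $b$ moves by $\tau$. The resulting squared error is $\tau^{3-d}/n$, so fine resolution helps when $d<3$.

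### 3.2 Lower bound

A mechanism is $\alpha$-*locally private* if, for every value of the seed, changing its input changes the probability of any set of messages by a factor of at most $e^\alpha$.

**Theorem 2.** *The following bounds hold for all $n\geq1$, even if $X$ is known to be $N(0,I_d)$.*

*(I) If $\eta>0$, then $\mathcal R_n^{\rm joint}\ge c\,r_d$. The same bound holds for all non-adaptive $\alpha$-locally private mechanisms applied to the pairs $(X_i,Y_i)$, with no limit on message length.*

*(II) If $\eta=0$ and $\sigma>0$, then $\mathcal R_n^{\rm joint}\ge c\,\sigma^{(5-d)_+/2}/n$.*

For $\eta>0$ and $n$ as in Theorem 1, we obtain
$$
\mathcal R_n^{\rm sc}\asymp\mathcal R_n^{\rm joint}\asymp r_d(n,\sigma).
$$
Choosing $\eta=1/(1+e^{\alpha/(d+1)})$ makes our protocol $\alpha$-locally private. Hence $r_d$ is also the minimax rate for non-interactive local privacy with fixed $\alpha$.

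*Asymptotic relative efficiency.* OLS has asymptotic variance of order $\sigma^2/n$. With flips, the smallest possible ratio of the worst-case risk to this variance is therefore of order
$$
1\quad(d=1),\qquad\sqrt{\mathrm{SNR}}\quad(d=2),\qquad\mathrm{SNR}\quad(d\ge3).
$$

A bound on the Fisher information at a single parameter, as in [3] or [11, §3.3], cannot give Theorem 2. For Gaussian predictors, the mean of the bit $\operatorname{sign}\{X_j(Y-b^\top X)\}$ has gradient $2e_j/(\pi\sigma)$ at $\beta_*=b$. A quantizer can thus have information of order $\sigma^{-2}$ at any chosen point. Our proof instead averages over $\beta_*$. The probability of a message is an average of ridge functions of $\beta_*$, and such averaging gains $(d-1)/2$ derivatives in $L^2$. A full derivative becomes available at $d=3$.

### 3.3 Reliable bits

Without flips, a message can be very rare and still very informative. The next result shows that this changes the rate.

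**Theorem 3.** *Let $\eta=0$, $d\in\{2,3\}$ and $\gamma>0$. For all $\sigma\in(0,1]$,*
$$
\limsup_{n\to\infty}\ n\,\mathcal R_n^{\rm joint}\le C\,\sigma^{(11-3d)/4-\gamma}.
$$

The quantizer is supported on many small balls in the space of ratio vectors. Through each ball passes a hyperplane that avoids all the others, and the ball carries fine stripes parallel to it. When the regression hyperplane is close to one of these hyperplanes, the probability of sending a $1$ is small and oscillates rapidly in $\beta_*$.

The table gives the order of $n$ times the risk as $n\to\infty$.

| $d$ | $\eta>0$: exact order, both classes | $\eta=0$: lower bound | $\eta=0$: scalar upper bound | $\eta=0$: joint upper bound |
|---|---|---|---|---|
| 1 | $\sigma^2$ | $\sigma^2$ | $\sigma^2$ | $\sigma^2$ |
| 2 | $\sigma$ | $\sigma^{3/2}$ | $\sigma$ | $\sigma^{5/4-\gamma}$ |
| 3 | $1$ | $\sigma$ | $1$ | $\sigma^{1/2-\gamma}$ |
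| 4 | $1$ | $\sigma^{1/2}$ | $1$ | $1$ |
| $\ge5$ | $1$ | $1$ | $1$ | $1$ |

## 4 Conclusion

The loss of a factor SNR under dithered quantization can be removed for one predictor and reduced to its square root for two. From three predictors on, it is shared by every non-adaptive protocol whose bits are subject to flips.

For perfectly reliable bits, we have not determined the optimal exponents for $d=2,3,4$. We also do not know whether scalar protocols can achieve any of the gain in Theorem 3. Our constants are not optimized and deteriorate with $d$, so the results concern rates rather than practical sample sizes. Finally, sketching before quantization mixes samples and lies outside the protocols considered here.

## References

[1] C. Amorino and A. Gloter. Minimax rate for multivariate data under componentwise local differential privacy constraints. *Annals of Statistics*, 2025.

[2] A. Auddy, T. T. Cai and A. Chakraborty. Interaction and minimax rates in differentially private vertical federated linear regression. arXiv:2612.06230, 2026.

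[3] L. P. Barnes, W.-N. Chen and A. Özgür. Fisher information under local differential privacy. arXiv:2005.10783, 2020.

[4] P. Boufounos. Universal rate-efficient scalar quantization. *IEEE Transactions on Information Theory*, 2012.

[5] T. T. Cai and H. Wei. Distributed Gaussian mean estimation under communication constraints: optimal rates and communication-efficient algorithms. *Journal of Machine Learning Research*, 2024.

[6] J. Chen, M. K. Ng and D. Wang. Quantizing heavy-tailed data in statistical estimation: (near) minimax rates, covariate quantization, and uniform recovery. arXiv:2212.14562.

[7] J. Chen, C.-L. Wang, M. K. Ng and D. Wang. High dimensional statistical estimation under uniformly dithered one-bit quantization. arXiv:2202.13157.

[8] A. Cohen, C. Pohoata and D. Zakharov. Lower bounds for incidences. *Inventiones Mathematicae*, 2025.

[9] S. Dirksen, J. Maly and H. Rauhut. Covariance estimation under one-bit quantization. *Annals of Statistics*, 2022.

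[10] J. Duchi, M. Jordan and M. Wainwright. Local privacy, data processing inequalities, and statistical minimax rates. arXiv:1302.3203, 2013.

[11] D. Hill and M. Slawski. Linear regression from 1-bit quantized data. arXiv:2603.28989, 2026.

[12] I. Lau and J. Scarlett. Non-adaptive 1-bit mean estimation: minimax rates and the sample-interval tradeoff. arXiv:2609.08564, 2026.

[13] P.-L. Lions and C. Villani. Régularité optimale de racines carrées. *Comptes Rendus de l'Académie des Sciences, Série I*, 1995.

[14] F. Natterer. *The Mathematics of Computerized Tomography*. Wiley, 1986.

[15] C. Pohoata. The sharp exponent for the minimal distance problem. arXiv:2607.20422, 2026.

[16] V. Schellekens and L. Jacques. Quantized compressive K-means. *IEEE Signal Processing Letters*, 2018.

[17] A. Smith, A. Thakurta and J. Upadhyay. Is interaction necessary for distributed private learning? *IEEE Symposium on Security and Privacy*, 2017.

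## Appendix

### A Proof of Theorem 1

*Step I: The pilot.* By (2), $\Sigma=\mathbf E[XX^\top]\succeq8c_0^2I_d$. The fourth moments of $X$ and $Y$ are uniformly bounded, so clipping changes each entry of $\Sigma$ and of $\mathbf E[XY]=\Sigma\beta_*$ by $O(R^{-2})$. The entries of $\widehat\Sigma$ and $\widehat\Sigma_{Xy}$ are averages of bounded independent variables, unbiased for the clipped moments. Passing to a nearest point of $\mathcal A$ at most doubles the error. For a sufficiently large constant $R$, Hoeffding's inequality therefore gives
$$
\mathbf P(\|\bar\beta-\beta_*\|>c_0)\le Ce^{-cn}. \tag{5}
$$
In Steps II–IV we condition on a pilot with $\|\bar\beta-\beta_*\|\le c_0$. All points $b,b'$ lie in $\bar\beta+\mathbb B(c_0)$, and $\tau=\tau_i\in[\sigma,1]$.

*Step II: Fluctuations of $g_i$.* Suppose $u$ is in the support of $\psi_{b,\tau}$, and put $\theta=u/\|u\|$. Then
$$
|\theta_j|\ge3c_0,\qquad|b^\top\theta|\ge2c_0,\qquad\big|\|u\|^{-1}-b^\top\theta\big|\le c_0\tau .
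$$
It follows that $c_0\le\|u\|^{-1}\le3$, that $c_0\le|u_j|\le1/c_0$, and that $|1-b^\top u|\le\tau$. Since $\|b\|\ge1/2$, the support has measure $O(\tau)$ under $du/\prod_j|u_j|$. Every derivative of $\psi_{b,\tau}$ of total order $k$ in $(u,b)$ is $O(\tau^{-k})$. In particular, $\psi_{b,\tau}$ is smooth and compactly supported in the group, which justifies (3).

Under $\mathcal F$, the operator $D_j=u_j\partial/\partial u_j$ becomes multiplication by $\mathrm it_j$. Since $|Z_i|=1$,
$$
|g_i(b)|\le\tau^{-1}\Big\|\prod_j(1-\tau^2D_j^2)\psi_{b,\tau}\Big\|_{L^1}\le C .
$$
The density of $T_i$ is $\pi^{-d}\tau^d\prod_j(1+\tau^2t_j^2)^{-1}$. Plancherel's theorem thus gives
$$
\mathbf E g_i(b)^2\le C\tau^{d-2}\Big\|\prod_j(1+\tau D_j)\psi_{b,\tau}\Big\|_{L^2}^2\le C\tau^{d-1}.
$$
The same calculation for $\nabla_b\psi_{b,\tau}$ gives $\mathbf E\|\nabla g_i(b)\|^2\le C\tau^{d-3}$. Integrating along the segment from $b$ to $b'$ and combining the two bounds yields
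$$
\mathbf E\{g_i(b)-g_i(b')\}^2\le C\tau^{d-1}\Big(1\wedge\frac{\|b-b'\|^2}{\tau^2}\Big). \tag{6}
$$

*Step III: The mean of $g_i$.* Let $h=\|b-\beta_*\|>0$ and $\Theta=X/\|X\|$. Since $w$ and $\kappa$ are even,
$$
\mathbf E[\psi_{\beta_*,\tau}(U)-\psi_{b,\tau}(U)]=\mathbf E\Big[w(\Theta)\,H\Big(\frac{\sigma}{\tau\|X\|},\frac{(\beta_*-b)^\top\Theta}{\tau}\Big)\Big],
$$
with $H\geq0$ as in Lemma 1. Apply (2) to the $d+2$ unit vectors $e_1,\dots,e_d$, $\bar\beta/\|\bar\beta\|$ and $(\beta_*-b)/h$. With probability at least $1/2$, we have simultaneously
$$
w(\Theta)=1,\qquad\|X\|\ge4c_0,\qquad|(\beta_*-b)^\top\Theta|\ge4c_0h .
$$
Lemma 1 and (3) now imply
$$
\mathbf E\{g_i(\beta_*)-g_i(b)\}\asymp\tau^{d-1}(1\wedge h^2/\tau^2). \tag{7}
$$

*Step IV: A bound for each grid point.* Define
$$
\Lambda(h)=\sum_{i=1}^m\tau_i^{d-1}(1\wedge h^2/\tau_i^2).
$$
For each choice of resolutions, $\Lambda(h)\le h^2\sum_i\tau_i^{d-3}\le Ch^2/h_0^2$. Rounding the coordinates of $(\beta_*-\bar\beta)/h_0$ towards zero gives a point $b^\circ\in\mathcal G$ with $\|b^\circ-\beta_*\|\le\sqrt d\,h_0$.

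Let $b\in\mathcal G$ and $h_b=\|b-\beta_*\|$. The sum $\sum_i\{g_i(b)-g_i(b^\circ)\}$ has bounded independent terms. By (6) and (7), its mean is at most $C-c\Lambda(h_b)$ and its variance is at most $C+C\Lambda(h_b)$. The sum is nonnegative if $\widehat\beta=b$, so Bernstein's inequality gives
$$
\mathbf P(\widehat\beta=b)\le Ce^{-c\Lambda(h_b)}. \tag{8}
$$

*Step V: Summing over the grid.* Note that $h_b\le2c_0<1$. For $d\ge2$, we claim that
$$
\Lambda(h)\gtrsim(h/h_0)^{1/2},\qquad h_0\le h\le1. \tag{9}
$$
For $d\ge3$, this follows from $\Lambda(h)=mh^2$. For $d=2$, put $\tau_*=\sigma+1/m$ and distinguish two cases.

- If $h\le\tau_*$, the indices $i\ge m/2$ have $\tau_i\asymp\tau_*$. They give $\Lambda(h)\gtrsim mh^2/\tau_*\asymp(h/h_0)^2$.
- If $h>\tau_*$, then $1\le\sqrt{m/h}\le m$. The indices between $\frac12\sqrt{m/h}$ and $\sqrt{m/h}$ have $h\le\tau_i\le5h$. They give $\Lambda(h)\gtrsim\sqrt{mh}\gtrsim(h/h_0)^{1/2}$, since $h_0\ge1/n$.

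The set $\mathcal G$ is part of a lattice with spacing $h_0$, and $\|\widehat\beta-\beta_*\|\le5$ always. By (5), (8) and (9),
$$
\mathbf E\|\widehat\beta-\beta_*\|^{2q}\le Ch_0^{2q}+Ce^{-cn}\le Ch_0^{2q}.
$$

For $d=1$, we have $\Lambda(h)\asymp(h/h_0)^2$ when $h\le\sigma$, and $\Lambda(h)=m$ otherwise. The grid has $O(1/h_0)$ points, so the moment is at most $Ch_0^{2q}+Ch_0^{-1}e^{-cn}$. This is $O(h_0^{2q})$ when $n\ge C\log(2/\sigma)$. ∎

### B Proof of Theorem 2

Let $X\sim N(0,I_d)$. Given the seed, the messages are independent. The $i$-th message has a conditional density $f_i(z\mid x,y)\le A$ with respect to a probability measure $\lambda_i$, where $A$ is a constant. In case (I), we also have $f_i\ge1/A$. Indeed, for $B$ bits we take $\lambda_i$ uniform, which gives $(2\eta)^B\le f_i\le2^B$. For a private mechanism we take the law of the message at a fixed input, which gives $e^{-\alpha}\le f_i\le e^\alpha$.

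Let $P_\beta$ be the joint law of the seed and all messages, and put
$$
p_{i,z}(\beta)=\mathbf E f_i(z\mid X,X^\top\beta+\sigma\epsilon),
$$
with the seed held fixed. The squared Hellinger distance $\mathsf H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$ is subadditive over independent components. Hence
$$
\mathsf H^2(P_\beta,P_{\beta'})\le\mathbf E_{\rm seed}\sum_{i=1}^n\int\Big(\sqrt{p_{i,z}(\beta)}-\sqrt{p_{i,z}(\beta')}\Big)^2\lambda_i(dz). \tag{10}
$$
In case (I), the integrand is at most $A\{p_{i,z}(\beta)-p_{i,z}(\beta')\}^2$.

Take $\beta'=\beta+he_1$ with $0<h\le1/4$, and average (10) over $\beta\in\frac32e_1+\mathbb B(1/4)$. Both parameters lie in $\mathcal A$. By Lemma 2, applied to $f_i(z\mid\cdot)/A$, the average is at most

- $Cnh^2\sigma^{-(3-d)_+}$ in case (I), and also $Cnh$ if $d=2$;
- $Cnh^2\sigma^{-(5-d)_+/2}$ in case (II).

Whenever one of these bounds is at most $1/4$, some pair $\beta,\beta'$ has total variation distance at most $1/2$. Le Cam's two-point argument then bounds the maximal risk below by $h^2/16$.

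In case (I), choose $h^2=c\,\sigma^{(3-d)_+}/n$. For $d=2$, we may also choose $h=c/n$, and the larger choice has $h^2\asymp r_2$. In case (II), choose $h^2=c\,\sigma^{(5-d)_+/2}/n$. ∎

### C Proof of Theorem 3

By Theorem 1, we may assume that $\sigma$ is below a small constant. Put $\delta=\sqrt\sigma$, and take the configuration of $J$ points and normals from Lemma 3.

*Step I: The quantizer.* For each sample, the seed applies a uniformly random orthogonal map to the configuration, followed by a translation uniform on $\mathbb B(4)$. Write $(a_l,\nu_l)$ for the transformed points and normals. The seed also contains independent uniform phases $\xi_l$. The balls $\mathbb B_l=a_l+\mathbb B(\delta)$ are disjoint and lie in $\mathbb B(6)$.

If $U=X/Y$ lies in $\mathbb B_l$, the encoder sends $1$ with probability
$$
\tfrac12\{1+\cos(\nu_l^\top U/\sigma+\xi_l)\}.
$$
Otherwise it sends $0$.

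In Steps II–IV we compute the information in this bit for $X\sim N(0,I_d)$. Step V transfers the calculation to an estimator that works for every design in $\mathcal D_K$.

*Step II: Favourable seeds.* Fix $\beta\in\mathcal A$ and a unit vector $v$. Put $\theta=\beta/\|\beta\|$ and $\Pi=\{u:\beta^\top u=1\}$. Let $E_l=E_l(\beta)$ be the event
$$
\|\nu_l-\theta\|\le\delta,\qquad\operatorname{dist}(a_l,\Pi)\le\delta/2 .
$$
On $E_l$, every $l'\ne l$ satisfies $|\theta^\top(a_{l'}-a_l)|\ge5\delta-2\delta=3\delta$. Thus all other balls are at distance at least $\delta$ from $\Pi$, and the events $E_l$ are disjoint.

The first condition has probability of order $\delta^{d-1}$. Given the orthogonal map, $a_l$ is uniform on a ball of radius $4$ containing $\mathbb B(3)$. Hence $\mathbf P(E_l)\asymp\delta^d$.

*Step III: The bit is rarely $1$.* Let $p(\beta)$ be the probability of sending $1$, given the seed. Substituting $x=yu$ in the Gaussian density shows that $U$ has density
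$$
\pi_\beta(u)=c_d\,\sigma^{-1}(\|u\|^2+r^2)^{-(d+1)/2},\qquad r=(\beta^\top u-1)/\sigma .
$$
Since $1=\beta^\top u-\sigma r$, we have $\|u\|^2+r^2\ge1/5$, and so $\pi_\beta(u)\le C\sigma^{-1}(1+|r|)^{-d-1}$. On $E_l$, the ball $\mathbb B_l$ has probability $O(\delta^{d-1})$. The other balls lie in $\mathbb B(6)\cap\{|r|\ge1/\delta\}$, which has probability $O(\delta^d)$. Thus $p(\beta)\le C\delta^{d-1}$ on $E_l$.

*Step IV: The scale of the information.* The probability that the seed is favourable and the bit equals $1$ is therefore at most of order
$$
\mu:=J\delta^{2d-1}.
$$
The stripes have period of order $\sigma$, so the variance to aim for is
$$
\sigma^2/\mu\le C\,\delta^{(11-3d)/2-\gamma}\le C\,\sigma^{(11-3d)/4-\gamma}. \tag{11}
$$
The remaining step constructs an estimator with this variance.

*Step V: An estimator for unknown designs.* We make one change to the encoder: it sends $0$ unless $c_0\le\|X\|\le M_0$. Here $M_0$ is a constant with $\mathbf P(\|X\|>M_0)\le1/8$ on $\mathcal D_K$. Call the resulting bit $V$. We also enlarge the translation ball to radius $\rho+1$, where $\rho=2/c_0$. Given the orthogonal map, each $a_l$ then has the same constant density on $\mathbb B(\rho)$.

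For $b\in\mathcal A$, write $\theta_b=b/\|b\|$ and $\Pi_b=\{u:b^\top u=1\}$. Let $a_l^b$ be the projection of $a_l$ onto $\Pi_b$. The decoder can compute
$$
W(b)=V\sum_l\mathbf 1_{E_l(b)}\,\mathbf 1\{\|a_l\|\le\rho\}\,\exp\{-\mathrm i(\xi_l+\nu_l^\top a_l^b/\sigma)\}.
$$
At most one term is nonzero. Averaging over the phases removes the contribution of all balls other than $\mathbb B_l$ to the $l$-th term. Thus
$$
\mathbf E[W(b)\mid X,Y]=\mathbf 1\{c_0\le\|X\|\le M_0\}\,F_b(U),
$$
$$
F_b(u)=\frac J4\,\mathbf E\Big[\mathbf 1_{E_1(b)}\mathbf 1\{\|a_1\|\le\rho,\ \|u-a_1\|\le\delta\}\,e^{\mathrm i\nu_1^\top(u-a_1^b)/\sigma}\Big].
$$
Let $t=\theta_b^\top u-1/\|b\|$ be the signed distance from $u$ to $\Pi_b$. For $\|u\|\le\rho-\delta$, the function $F_b(u)$ depends only on $t$, and it vanishes for $|t|>3\delta/2$. The phase equals $t/\sigma$, plus a term of modulus at most $1$ that is symmetrically distributed, plus $O(\delta)$. So $F_b$ is, to leading order, a positive window of height $\asymp\mu$ multiplied by $e^{\mathrm it/\sigma}$.

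For an unknown design, we need a statistic whose mean vanishes *exactly* at $\beta_*$. We obtain one by correcting $W(b)$ with the statistics of §2.1. Fix a smooth even function $w_b(\theta)=\omega(b^\top\theta)$, and use a smooth cutoff in place of the sharp one in the following way. The details are collected in Lemma 4, which provides a real statistic $G(b)$ of one seed and one message such that
$$
\mathbf E[G(b)\mid X,Y]=\Psi_b(X,Y),\qquad \mathbf E\,G(\beta_*)^2\le C/\mu, \tag{12}
$$
$$
\mathbf E\Psi_{\beta_*}(X,Y)=0,\qquad \|\{\nabla_b\mathbf E\Psi_b(X,Y)|_{b=\beta_*}\}^{-1}\|\le C\sigma . \tag{13}
$$
Here $G$ and $\Psi$ take values in $\mathbb R^d$, the square in (12) is the squared norm, and the message has at most $d+1$ bits. For fixed $\sigma$, $G$ is bounded, $\Psi_b$ has bounded derivatives in $b$, and the variance bound in (12) holds for $\|b-\beta_*\|\le\sigma$.

Split the sample into three parts. From the first, compute the estimator of Theorem 1 and project it onto $\mathcal A$, obtaining $\check\beta$ with $\mathbf E\|\check\beta-\beta_*\|^4=O(n^{-2})$. From the second, compute the estimate $\widehat D$ of $D=\nabla_b\mathbf E\Psi_b|_{b=\beta_*}$ supplied by Lemma 4, which has $\mathbf E\|\widehat D-D\|^4=O(n^{-2})$. Replace $\widehat D$ by $\sigma^{-1}I_d$ unless $\|\widehat D^{-1}\|\le2C\sigma$. From the third, compute the average $\bar G$ of $G(\check\beta)$, and return $\check\beta-\widehat D^{-1}\bar G$.

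By Taylor's theorem and (13), the error is
$$
-\widehat D^{-1}\{\bar G-\mathbf E[\bar G\mid\check\beta]\}+O\big(\|\widehat D-D\|\,\|\check\beta-\beta_*\|+\|\check\beta-\beta_*\|^2\big).
$$
The constants in these $O(\cdot)$ terms may depend on $\sigma$, but not on $\beta_*$ or the design. The remainder has second moment $O(n^{-2})$. By (12), the first term has second moment at most $C\sigma^2/(n\mu)+o(1/n)$. Together with (11), this proves the theorem. ∎

### D Additional technical lemmas

**Lemma 1.** *Let $H(a,z)=\mathbf E\kappa(a\epsilon)-\mathbf E\kappa(a\epsilon+z)$. Then $0\le H(a,z)\le C(1\wedge z^2)$ for all $a\ge0$, and $H(a,z)\ge c(1\wedge z^2)$ for $0\le a\le1/(4c_0)$.*

*Proof.* The function $\kappa$ is a mixture of indicators of centred intervals and has a strict maximum at $0$. Hence $H(a,z)>0$ for $z\ne0$. The upper bound holds because $\partial_zH(a,0)=0$ and $\kappa,\kappa''$ are bounded.

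The ratio $H(a,z)/(1\wedge z^2)$ extends continuously to $[0,1/(4c_0)]\times[-\infty,\infty]$. At $z=\pm\infty$, its value is $\mathbf E\kappa(a\epsilon)>0$. At $z=0$, its value is $-\frac12\mathbf E\kappa''(a\epsilon)$. This is positive, since $\kappa''(0)<0$ and $\mathbf E\kappa''(a\epsilon)=a^{-1}\mathbf E[\epsilon\kappa'(a\epsilon)]<0$ for $a>0$. Compactness gives the lower bound. ∎

**Lemma 2.** *Let $f:\mathbb R^{d+1}\to[0,1]$ be measurable, $X\sim N(0,I_d)$, and $p(\beta)=\mathbf Ef(X,X^\top\beta+\sigma\epsilon)$. For $0<h\le1$,*
$$
\int_{\mathbb B(2)}\{p(\beta+he_1)-p(\beta)\}^2d\beta\le Ch^2\sigma^{-(3-d)_+}.
$$
*For $d=2$, this integral is also at most $Ch$. If $\sigma>0$, then*
$$
\int_{\mathbb B(2)}\Big\{\sqrt{p(\beta+he_1)}-\sqrt{p(\beta)}\Big\}^2d\beta\le Ch^2\sigma^{-(5-d)_+/2}.
$$

*Proof.* Let $\zeta$ be smooth, compactly supported and equal to $1$ on $[-4,4]$. For a unit vector $\theta$, put
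$$
G(\theta,z)=\zeta(z)\,\mathbf Ef(\|X\|\theta,\ \|X\|z+\sigma\epsilon).
$$
Then $p(\beta)=\int G(\theta,\theta^\top\beta)\,d\theta$ on $\mathbb B(4)$, where $d\theta$ is the uniform probability on the sphere. Differentiating the Gaussian density gives $|\partial_z^kG|\le C\sigma^{-k}$ for $k\le2$.

Let $\widehat G$ be the Fourier transform in $z$. Plancherel's theorem and the inequality $x^a\le1+x^4$, for $0\le a\le4$ and $x=\sigma|t|$, give
$$
N(a):=\iint_{|t|\ge1}|\widehat G(\theta,t)|^2|t|^a\,dt\,d\theta\le C\sigma^{-a_+},\qquad a\le4 .
$$
Fourier inversion yields
$$
p(\beta)=\frac1{2\pi}\iint\widehat G(\theta,t)\,e^{\mathrm it\theta^\top\beta}\,dt\,d\theta .
$$
For $\sigma=0$, this holds in $L^2(\mathbb B(4))$, by mollifying $G$ in $z$.

The contribution of $|t|<1$ has bounded derivatives of every order. For $t\ge1$, substitute $\xi=t\theta$. That contribution is a constant times the $d$-dimensional inverse Fourier transform of
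$$
\widehat G(\xi/\|\xi\|,\|\xi\|)\,\|\xi\|^{1-d}\,\mathbf 1\{\|\xi\|\ge1\}.
$$
The range $t\le-1$ is analogous. By Plancherel's theorem in $\mathbb R^d$, the first integral in the lemma is at most
$$
Ch^2+C\iint_{|t|\ge1}|\widehat G(\theta,t)|^2\,(1\wedge h^2t^2)\,|t|^{1-d}\,dt\,d\theta .
$$
This is at most $Ch^2\{1+N(3-d)\}$. For $d=2$, the bound $1\wedge h^2t^2\le h|t|$ gives $Ch$.

For $\sigma>0$, the same argument gives
$$
\|\partial_1p\|_{L^2(\mathbb B(4))}^2+\|\partial_1^2p\|_{L^2(\mathbb B(4))}^2\le C\{1+N(5-d)\}.
$$
The function $p$ is smooth, and either identically zero or everywhere positive. In the latter case, put $u=(\partial_1p)^2/p$. Let $\varphi$ be a smooth cutoff equal to $1$ on $\mathbb B(3)$ and supported in $\mathbb B(4)$. Integrating by parts as in [13],
$$
\int\varphi^2u^2=-\int\varphi^2(\partial_1p)^3\,\partial_1(1/p)=\int\varphi u\,(2\,\partial_1\varphi\,\partial_1p+3\varphi\,\partial_1^2p).
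$$
Cauchy–Schwarz gives $\|\varphi u\|_{L^2}\le C\sigma^{-(5-d)_+/2}$. The last integral in the lemma is at most $(h^2/4)\int_{\mathbb B(3)}u\le Ch^2\|\varphi u\|_{L^2}$. ∎

The next lemma is Pohoata's trace-zero construction [15], with a sum of squares in place of one square.

**Lemma 3.** *Let $d\ge2$ and $\gamma>0$. For all small $\delta$, there are $J\ge c\,\delta^{-(d+1)/2+\gamma}$ points $a_l\in\mathbb B(1)$ and unit vectors $\nu_l$ such that $|\nu_l^\top(a_{l'}-a_l)|\ge5\delta$ whenever $l\ne l'$.*

*Proof.* Fix a totally real number field of degree $k\ge\max\{2,1/\gamma\}$, embedded in $\mathbb R$. Let $\mathcal O(M)$ be the set of its algebraic integers whose conjugates all have modulus at most $M$. Consider the pairs $x\in\mathcal O(M)^{d-1}$, $z\in\mathcal O(M^2)$ with $\operatorname{Tr}z=0$. The integers and the trace-zero integers form lattices of ranks $k$ and $k-1$, so there are at least $cM^{k(d+1)-2}$ pairs.

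To each pair assign the point and normal
$$
a=\Big(\frac xM,\ \frac{\sum_jx_j^2+z}{M^2}\Big),\qquad\nu=\Big(-\frac{2x}M,\ 1\Big).
$$
Both are bounded. For two pairs,
$$
M^2\nu^\top(a'-a)=\sum_j(x_j'-x_j)^2+z'-z .
$$
If this vanishes, taking traces gives $x'=x$, because the field is totally real, and then $z'=z$. For distinct pairs it is thus a nonzero algebraic integer, with conjugates of size $O(M^2)$. Its norm has modulus at least $1$, so $|\nu^\top(a'-a)|\ge cM^{-2k}$. Rescale the points, normalize the normals, and take $M=c'\delta^{-1/(2k)}$ with $c'$ small. ∎

The last lemma completes Step V of Appendix C. It specifies the final encoder in full and uses only Lemma 3. The stripes there are adapted to the direction of $X$, which makes the estimating function exactly unbiased.

**Lemma 4.** *Let $d\in\{2,3\}$, $\eta=0$, $\delta=\sqrt\sigma$ small, and $\mu=J\delta^{2d-1}$. There are a one-bit joint protocol and statistics $G(b)$, $b\in\mathcal A$, with the properties stated in (12), (13) and the paragraph following them. A separate block of order $n$ samples yields, given $\check\beta$, an estimate with $\mathbf E\|\widehat D-D\|^4=O(n^{-2})$.*

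*Proof.* *Coordinates.* Call a sample *active* if $|X_d|\ge c_0$ and $\|X\|\le M_0$. Inactive samples send $0$. For active samples, use the projective coordinates
$$
s=(X_1,\dots,X_{d-1})/X_d,\qquad y=Y/X_d,\qquad\bar s=(s,1).
$$
Then $\|s\|\le M_1:=M_0/c_0$ and $y=\beta_*^\top\bar s+\sigma\epsilon/X_d$. Write $b'$ for the first $d-1$ coordinates of $b$.

*Encoder.* The proof of Lemma 3, before normalization, provides $J$ bounded points $(s_l,y_l)$ and bounded slopes $m_l\in\mathbb R^{d-1}$ with
$$
|y_{l'}-y_l-m_l^\top(s_{l'}-s_l)|\ge C_1\delta,\qquad l'\neq l. \tag{14}
$$
Here $C_1$ is any prescribed constant, at the cost of a constant factor in $J$.

For each sample, draw $(s^0,y^0,m^0)$ uniformly from a large fixed cube. Replace $(s_l,y_l,m_l)$ by
$$
(s_l+s^0,\ \ y_l+y^0+m^{0\top}s_l,\ \ m_l+m^0).
$$
This preserves (14) and the differences $s_{l'}-s_l$. If the cube is large enough, every transformed triple has the same constant density $\varrho$ on the bounded region used below.

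The cells
$$
\mathcal C_l=\{(s,y):\|s-s_l\|\le\delta,\ |y-y_l-m_l^\top(s-s_l)|\le3\delta\}
$$
are disjoint for large $C_1$. An active sample in $\mathcal C_l$ sends $V=1$ with probability
$$
\tfrac12\Big\{1+\cos\Big(\frac{y-y_l-m_l^\top(s-s_l)}{\sigma}+\xi_l\Big)\Big\},
$$
where the $\xi_l$ are independent uniform phases. All other samples send $0$.

*Statistic.* Put $t_l=y_l-b^\top\bar s_l$. Let $\phi\ge0$ be smooth, even and supported in $[-1,1]$, with integral $1$. Let $\vartheta:\mathbb R^{d-1}\to[0,1]$ be the indicator of $\mathbb B(M_1+1)$. Define
$$
G(b)=\frac V\mu\sum_l\bar s_l\,\vartheta(s_l)\,\phi(t_l/\delta)\,\mathbf 1\{\|m_l-b'\|\le\delta\}\,\sin(t_l/\sigma-\xi_l).
$$
Call $l$ *selected* if the three weights in its term are nonzero. Each $l$ is selected with probability $O(\delta^d)$. By (14), for large $C_1$, at most one $l$ is selected, and all other cells then lie in $\{|y-b^\top\bar s|\ge\delta\}$.

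Suppose $\|b-\beta_*\|\le\sigma$. Active samples fall in the latter set with probability at most $Ce^{-c/\delta^2}$. On active samples, $s$ has a bounded density, so they fall in $\mathcal C_l$ with probability $O(\delta^{d-1})$. Therefore
$$
\mathbf E\|G(b)\|^2\le C\mu^{-2}J\delta^d\delta^{d-1}=C/\mu .
$$

*Conditional mean.* Fix an active sample, and put $r=y-b^\top\bar s$. Substitute $s_l=s-\delta u$, $m_l=b'+\delta v$ and $t_l=\delta t$. Since $\delta^2=\sigma$,
$$
y-y_l-m_l^\top(s-s_l)=r-\delta t-\sigma v^\top u .
$$
Average first over the phases, using $\mathbf E[\cos(A+\xi)\sin(A'-\xi)]=\frac12\sin(A+A')$, and then over the triples. This gives
$$
\Psi_b=\frac\varrho4\iint_{\|u\|,\|v\|\le1}\{\bar s-\delta(u,0)\}\;k\Big(\frac r\sigma-v^\top u\Big)\,du\,dv,
$$
where
$$
k(z)=\sin(z)\int\phi(t)\,\mathbf 1\{|\delta z-t|\le3\}\,dt .
$$
For inactive samples, $\Psi_b=0$. The function $k$ is smooth and odd, has derivatives bounded uniformly in $\delta$, and equals $\sin z$ for $|z|\le2/\delta$.

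The substitution $v\mapsto-v$ shows that $\Psi_b$ is odd in $r$. At $b=\beta_*$ we have $r/\sigma=\epsilon/X_d$, so $\mathbf E\Psi_{\beta_*}=0$ for every design. Differentiating in $b$ gives, uniformly as $\delta\to0$,
$$
-\sigma D=\frac\varrho4\iint_{\|u\|,\|v\|\le1}\cos(v^\top u)\,du\,dv\ \cdot\ \mathbf E\big[\mathbf 1_{\rm active}\,e^{-1/(2X_d^2)}\,\bar s\,\bar s^\top\big]+o(1).
$$
The double integral is a positive constant. By (2) and the choice of $M_0$, for any unit vector $z$ the sample is active and satisfies $|z^\top X|\ge4c_0$ with probability at least $1/2$. So the expectation is $\succeq cI_d$, which proves (13).

*Estimating $D$.* For fixed $\sigma$, the entries of $\nabla_b\Psi_b$ are the activity indicator times smooth functions of $(s,y)$. These functions can be taken to have support in a fixed cube, with derivatives bounded uniformly in $b\in\mathcal A$. Their Fourier coefficients on a larger cube are thus bounded by $C_\sigma\,p_j$, where $p_j\propto(1+\|j\|)^{-d-1}$ is a probability on $\mathbb Z^d$.

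Let the seed draw a frequency $j$ from this distribution, together with a uniform phase $\xi$. The encoder sends a random sign whose mean is the activity indicator times the cosine of the $j$-th Fourier mode, shifted by $\xi$. Multiplying this sign by $2e^{-\mathrm i\xi}$ and by the $j$-th coefficient divided by $p_j$, and taking real parts, gives a bounded unbiased estimate of $\nabla_b\mathbf E\Psi_b$ for every $b$. Let $\widehat D$ be the average of these estimates at $b=\check\beta$. Since $\nabla_b\mathbf E\Psi_b$ is Lipschitz in $b$, we obtain $\mathbf E\|\widehat D-D\|^4=O(n^{-2})$. ∎
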